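# Polytopes on Which Concave Polynomials of Bounded Degree Have Few Strong Local Minima

Claude

*Autonomous unpublished manuscript*

*Given $n\ge2$, $N>n$ and $d$, we construct an $n$-dimensional polytope with $N$ vertices on which no polynomial of degree at most $d$ that is concave on $R^n$ has more than $n+4$ strong local minima. Such polytopes also exist for any fixed finite-dimensional space of analytic functions, and for sums of boundedly many exponentials with bounded exponents. In the plane the bound for polynomials is exact: every convex polygon with at least 90 vertices admits a concave quadratic with at least six strong local minima. In higher dimensions the bound is within two of the best possible for $d\ge2$.*

---

SEVERAL AUTHORS (see Sung and Rosen [1982], Kalantari [1985], and Kalantari and Rosen [1986]) have constructed test instances of the problem

$$(P)\quad \text{minimize}_{x\in\Omega}\ f(x),$$

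where $f:R^n\to R$ is concave and $\Omega$ is an $n$-dimensional polytope. A strong (that is, strict) local minimum of (P) must be a vertex. Kalantari [1985] proved that any $k$ vertices of any polytope can be made strong local minima. His objective is a sum of $k$ exponentials whose exponents depend on the polytope, and he warns that it may be ill-conditioned.

It is natural to ask whether a quadratic would serve instead, or a polynomial whose degree depends only on the dimension and the number of vertices. There is some evidence in favor. On the hypercube, concave quadratics can have exponentially many local minima (Kalantari [1986]). Moreover, finite strictly convex data can always be interpolated by a convex polynomial of some degree (Mulansky and Neamtu [1998]; see also Azagra and Mudarra [2017]).

We show that this improvement fails already for seven minima in the plane. Suppose that a degree bound $d\ge2$ and a number $N\ge90$ are fixed. Then the number of strong local minima that can be guaranteed on every convex $N$-gon is exactly six. Raising the degree from two to any other fixed value gains nothing.

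The closest earlier work we know concerns normals to convex polytopes. Nasonov, Panina and Siersma [2024] count critical points of the Euclidean distance from a movable point, and note that every polygon admits three local maxima. They also describe how a maximum is created when the gradient at a vertex becomes perpendicular to an edge, a mechanism that we use in Section 2. The six-vertex theorem of Ovsienko and Tabachnikov [2001] is a different statement from ours. It produces six extremal quintuples of vertices, each with its own conic, whereas we need six extrema of a single quadratic.

Section 1 constructs the polytopes. Section 2 constructs quadratics showing that the bound is exact in the plane and nearly exact in general. Section 3 gives the consequences for test problems, including the order of the degree that our polygons require.

We usually pass to the convex function $g=-f$. A vertex is a strong local maximum of a differentiable convex function if and only if the derivative along every edge leaving it is negative. In particular, strong local maxima survive small $C^1$ perturbations.

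## 1. CONSTRUCTION OF THE POLYTOPES

We consider three kinds of classes $\mathcal F$ of functions on $R^n$:

(a) the polynomials of degree at most $d$, for a fixed $d\ge1$;

(b) the sums $\sum_{j=1}^r\beta_j\exp(u_j^Tx)$ with real $\beta_j$ and $\|u_j\|_\infty\le R$, for fixed $r$ and $R$;

(c) a fixed finite-dimensional linear space of real-analytic functions.

For $N\ge3$ and $M\ge2$, put $L=N-1$ and

$$\Omega(N,M)=\operatorname{conv}\{v_i=(i/L,\ M^{i-L}):\ i=0,\dots,L\}.$$

The slopes of the segments $v_iv_{i+1}$ increase, so this polygon has $N$ vertices. It lies in the unit square $S=[0,1]^2$.

**THEOREM 1.** *Let $n\ge2$ and $N>n$, and let $\mathcal F$ be a class of type* (a), (b) *or* (c).

(i) *If $n=2$ and $M$ is sufficiently large, then every $f\in\mathcal F$ that is concave on $S$ has at most six strong local minima on $\Omega(N,M)$. For type* (a), *$M\ge(1000N)^{3d}$ suffices.*

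(ii) *There is an $n$-dimensional polytope $\Omega\subset[0,1]^n$ with $N$ vertices on which every $f\in\mathcal F$ that is concave on $[0,1]^n$ has at most $n+4$ strong local minima.*

*Proof.* (i): We may assume $N\ge7$. For a smooth function $F(x,y)$, let $\|F\|$ be the largest absolute value on $S$ of a partial derivative of order 1, 2 or 3. Let $\operatorname{osc}_TF=\max_TF-\min_TF$.

We claim that there is a constant $K\ge1$, depending only on $\mathcal F$ and $N$, with the following property. If $g\in\mathcal F$, $0<h\le1$ and $F(x,y)=g(x,hy)$, then for every interval $J=[(i-1)/L,\ i/L]$, $1\le i\le L$,

$$\|F\|\le K\operatorname{osc}_{J\times[0,1/2]}F, \tag{1}$$

$$\max_{0\le x\le1}\max\{|F_x(x,0)|,\ |F_{xx}(x,0)|\}\le K\max_{x\in J}|F_x(x,0)|. \tag{2}$$

For type (a) we may take $K=(864L)^d$. We postpone the proof of the claim and first show that $M\ge7NK^2$ suffices. For type (a), this quantity is at most $(1000N)^{3d}$.

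Suppose that $g=-f$, which also belongs to $\mathcal F$, has seven strong local maxima. Choose five of them among $v_1,\dots,v_{L-1}$. Let $a,b,c,k$ be the first, second, fourth and fifth of their indices, so that

$$a<b,\qquad b+2\le c<k.$$

Take $h=M^{k-L}$. The function $F$ is convex on $S$. In the new coordinates $v_i$ becomes $w_i=(i/L,M^{i-k})$, and the edge from $w_i$ to $w_{i+1}$ has slope $\sigma_i=L(M-1)M^{i-k}$. The edge conditions at $i=a,b,c,k$ give

$$F_y(w_i)<0,\qquad \sigma_{i-1}|F_y(w_i)|<F_x(w_i)<\sigma_i|F_y(w_i)|. \tag{3}$$

Scale $F$ so that $\|F\|=1$, and put

$$\Lambda=NK,\qquad \eta=M^{b+1-k},\qquad \theta=M^{c-k}.$$

Then $\eta\le\theta/M$ and $\theta\le1/M$.

First, the maxima $w_a$ and $w_b$ force $F$ to be nearly constant on the bottom of $S$. At both points $0<F_x<L\eta$ by (3), and both have height at most $\eta$. Hence $|F_x(x,0)|\le N\eta$ at $x=a/L$ and at $x=b/L$. Since $F_x(x,0)$ is monotone, the same bound holds between these points. From (2),

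$$|F_x(x,0)|\le\Lambda\eta,\qquad |F_{xx}(x,0)|\le\Lambda\eta,\qquad 0\le x\le1. \tag{4}$$

The Hessian is positive semidefinite and $F_{yy}\le1$, so

$$|F_{xy}(x,0)|\le\sqrt{\Lambda\eta}\le\Lambda/M,\qquad 0\le x\le1. \tag{5}$$

Next, the maximum $w_k=(k/L,1)$ keeps $F_y$ away from zero on the bottom of $S$. Put $\gamma=-F_y(k/L,0)$. Since $F_y$ is nondecreasing in $y$ and negative at $w_k$, we have $\gamma>0$ and $F(w_k)<F(k/L,0)$. On the triangle with vertices $(0,0)$, $(k/L,0)$ and $w_k$, we therefore have

$$-\gamma-\Lambda\eta\le F-F(k/L,0)\le\Lambda\eta.$$

The upper bound follows from (4) and convexity, by checking the three vertices. The lower bound follows from the tangent plane at $(k/L,0)$. The triangle contains $[(k-1)/L,k/L]\times[0,1/2]$, so (1) yields

$$\gamma\ge1/K-2\Lambda\eta. \tag{6}$$

Finally, consider $w_c=(c/L,\theta)$. From (5) and (6),

$$|F_y(w_c)|\ge\gamma-\Lambda/M-\theta\ge1/K-4\Lambda/M.$$

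From (4), (5) and Taylor's formula in $y$,

$$F_x(w_c)\le\Lambda\eta+\theta\Lambda/M+\theta^2/2\le3\Lambda\theta/M.$$

Since $\sigma_{c-1}=L(1-1/M)\theta\ge\theta$, relation (3) now gives $1/K-4\Lambda/M<3\Lambda/M$. Thus $M<7NK^2$, a contradiction.

It remains to prove (1) and (2).

*Case 1: type* (a). The inequalities of Chebyshev and Markov (see Borwein and Erdélyi [1995]) give, for a univariate polynomial $p$ of degree at most $d$ and an interval $I\subset[0,1]$,

$$\max_{[0,1]}|p|\le(4/|I|)^d\max_I|p|,\qquad \max_{[0,1]}|p'|\le2d^2\max_{[0,1]}|p|.$$

Subtract from $F$ one of its values on $J\times[0,1/2]$. The first inequality, applied in each variable, bounds the result on $S$ by $(32L)^d$ times the oscillation in (1). Each differentiation costs a factor of at most $2d^2\le3^d$. This proves (1) with $K=(864L)^d$. Applying the two inequalities to $F_x(x,0)$ proves (2).

*Case 2: type* (b). After subtraction of a constant, $F$ and its partial derivatives are, in each variable separately, solutions $p$ of equations

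$$\prod_{j=0}^r\Big(\frac{d}{dt}-\lambda_j\Big)p=0,\qquad |\lambda_j|\le R.$$

A solution depends continuously, in $C^1[0,1]$, on the $\lambda_j$ and on its initial vector $(p(0),\dots,p^{(r)}(0))$. A nonzero solution cannot vanish on an interval. Normalize the initial vector to unit length. Compactness then gives a constant $C\ge1$ such that $|p|$ and $|p'|$ are at most $C\max_I|p|$ on $[0,1]$, whenever $I$ is $[0,1/2]$ or one of the intervals $J$. The argument of Case 1 now applies with $K=C^5$.

*Case 3: type* (c). Inequality (2) holds because $\max_J|\cdot|$ is a norm on the finite-dimensional space of analytic functions $g_x(\cdot,0)$.

For (1), we may assume that $\mathcal F$ contains the constants. Let $\mathcal F_m$ be the subspace of functions whose $y$-derivatives of order less than $m$ vanish on $y=0$. By analyticity and finite dimension, $\mathcal F_m=\{0\}$ for large $m$. For each $m$, choose a basis of a complement of $\mathcal F_{m+1}$ in $\mathcal F_m$. Together these form a basis $g_0=1,g_1,\dots,g_q$ of $\mathcal F$. Let $m_j$ be the index $m$ belonging to $g_j$, and put

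$$G_{j,h}(x,y)=h^{-m_j}g_j(x,hy).$$

As $h\to0$, these functions converge in $C^3(S)$ to analytic functions $G_{j,0}=p_j(x)y^{m_j}$, which are linearly independent by the choice of basis. Thus, for every $h\in[0,1]$, no nontrivial combination of $G_{1,h},\dots,G_{q,h}$ is constant on a rectangle. The ratio of $\|\cdot\|$ to the oscillation in (1) is therefore a continuous function of $h\in[0,1]$ and of the unit vector of coefficients. By compactness it is bounded, which proves (1).

(ii): The restrictions of $\mathcal F$ to the plane of the first two coordinates lie in a class of the same type. Place in this plane the polygon $\Omega(N-n+2,M)$ supplied by (i). Let $\Omega$ be the convex hull of this polygon and the last $n-2$ unit vectors. At most six strong local minima lie in the polygon, and there are only $n-2$ other vertices. ∎

If a nondegenerate feasible region is wanted, one can take the product of the polygon with the standard $(n-2)$-simplex. Its vertices lie in $n-1$ parallel copies of the polygon. For large $M$, part (i) applies to every copy and gives the bound $6(n-1)$, again independent of the number of vertices.

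## 2. CONSTRUCTION OF QUADRATIC OBJECTIVES

**THEOREM 2.** *Let $\Omega$ be an $n$-dimensional polytope. There is a strictly concave quadratic whose number of strong local minima on $\Omega$ is at least*

(i) *six, if $n=2$ and $\Omega$ has at least 90 vertices;*

(ii) *$n+4$, if $\Omega$ has a two-dimensional face with at least 90 vertices;*

(iii) *$n+2$, if $\Omega$ has at least $n+2$ vertices.*

*Proof.* We construct strictly convex quadratics. Throughout the proof, "peak" means strong local maximum.

(i): Both the statement and the class of functions are affinely invariant. By the theorem of John [1948], some affine image of $\Omega$ lies between concentric discs of radii 1 and 2. Its perimeter is at most $4\pi$, and its width in every direction is at least 2.

For each run of seven consecutive vertices, add the lengths of its six edges to $1/\pi$ times the sum of its seven exterior angles. If there are $N\ge90$ vertices, the average of this quantity is at most $(24\pi+14)/N<1$. Hence we may number the vertices cyclically so that $|v_6-v_0|<1$ and the exterior angles at $v_0,\dots,v_6$ sum to less than $\pi$. Consequently, if $z$ is a nonconstant affine function that is nonnegative on $\Omega$ and vanishes at $v_0$, then

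$$\max_\Omega z>2z(v_6). \tag{7}$$

The same holds with $v_0$ and $v_6$ exchanged.

Now choose affine coordinates in which $v_0=(0,0)$, $v_6=(1,1)$, the edge entering $v_0$ has direction $e_{-1}=(1,0)$, and the edge leaving $v_6$ has direction $e_6=(0,1)$. For $0\le t\le5$, the edge from $v_t=(x_t,y_t)$ to $v_{t+1}$ has direction $e_t=(1,\sigma_t)$, and

$$0<\sigma_0<\dots<\sigma_5,\qquad 0<y_t<x_t<1\quad(1\le t\le5).$$

The reflection $(x,y)\mapsto(1-y,1-x)$, with the numbering reversed, preserves these conventions and replaces $\sigma_t$ by $1/\sigma_{5-t}$. Since $\sigma_2<1$ or $\sigma_3>1$, we may assume $\sigma_2<1$.

For a convex quadratic $g$ and $0\le t\le6$, write

$$a_t=\nabla g(v_t)^Te_{t-1},\qquad b_t=\nabla g(v_t)^Te_t.$$

Then $v_t$ is a peak exactly when $a_t>0>b_t$. Also $a_{t+1}>b_t$ whenever $g$ is strictly convex along $e_t$.

We also use the following *arc principle*. If $g$ is strictly convex and its maximum over a boundary arc is attained at neither endpoint, then there is a peak in the interior of the arc. Indeed, strict convexity forces the maximizer to be a vertex with negative derivatives along both edges leaving it.

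For $0\le s\le\sigma_0$ and $\rho>0$, consider the strictly convex quadratic

$$F_{s,\rho}=\tfrac12(y-sx-1+s)^2+\tfrac12\rho(x-y)^2.$$

It attains its minimum value 0 at $v_6$. Let $t\in\{1,2,3\}$ and $s\le\sigma<1$. The derivative of $F_{s,\rho}$ at $v_t$ along $(1,\sigma)$ has the sign of $\rho-Q_t(\sigma,s)$, where

$$Q_t(\sigma,s)=\frac{1-s-(y_t-sx_t)}{x_t-y_t}\cdot\frac{\sigma-s}{1-\sigma}.$$

The first factor is positive and strictly decreasing in $t$, because $s<\sigma_1<\sigma_2<1$. The second is nonnegative and strictly increasing in $\sigma$. Put $A_t(s)=Q_t(\sigma_{t-1},s)$ for $t=1,2,3$, and $B_t(s)=Q_t(\sigma_t,s)$ for $t=1,2$. Then $a_t>0$ means $\rho>A_t$, and $b_t<0$ means $\rho<B_t$. For every $s$,

$$A_1<B_1,\qquad A_2<B_1,\qquad A_2<B_2,\qquad A_3<B_2. \tag{8}$$

*Case 1: $A_3(0)<B_1(0)$.* Consider the relatively open subsets

$$U=\{s:A_3<B_1\},\qquad W=\{s:A_1<B_2\}$$

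of $[0,\sigma_0]$. We have $0\in U$, and $\sigma_0\in W$ because $A_1(\sigma_0)=0$. The two sets cover the interval, since at a point outside both, (8) would give $B_2\le A_1<B_1\le A_3<B_2$. By connectedness they intersect. We can therefore choose $0<s<\sigma_0$ and $\rho$ such that

$$\max\{A_1,A_2,A_3\}<\rho<\min\{B_1,B_2\}.$$

Let $g=F_{s,\rho}$. Then $v_1$ and $v_2$ are peaks. So is $v_0$, since $a_0=s(1-s)$ and $b_0=(s-\sigma_0)(1-s)$.

Because $a_3>0$ and $g(v_3)>g(v_6)$, the arc principle applies to an arc running from just before $v_3$ to $v_6$. It gives a fourth peak among $v_3,v_4,v_5$.

By (7), some vertex satisfies $y-sx>2(1-s)$. This vertex is not one of $v_0,\dots,v_6$, and its value exceeds $\frac12(1-s)^2=g(v_0)$. Thus there is a fifth peak on the remaining arc, from $v_6$ around to $v_0$.

Finally, $\nabla g(v_6)=0$. Adding a small linear function that is uniquely maximized on $\Omega$ at $v_6$ makes $v_6$ a sixth peak.

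*Case 2: $A_3(0)\ge B_1(0)$.* For $p\ge0$, let

$$G_p=\tfrac12px^2+\tfrac12(1-y)^2+\tfrac12\rho(x-y)^2,$$

where $\rho=\rho(p)$ is determined by $b_1=0$, that is,

$$px_1-(1-y_1)\sigma_1+\rho(x_1-y_1)(1-\sigma_1)=0.$$

Thus $\rho$ is a strictly decreasing affine function of $p$, and $a_3$ is affine in $p$. Since $G_0=F_{0,B_1(0)}$, we have $a_3\le0$ at $p=0$.

The Hessian of $G_p$ is positive definite at $p=0$. Its determinant $p+\rho(1+p)$ is negative for large $p$. Let $p^*>0$ be the first zero of the determinant. Then $G_p$ is strictly convex for $0\le p<p^*$, and

$$G_{p^*}=\frac{(p^*x+y)^2}{2(1+p^*)}-y+\frac12. \tag{9}$$

For all $p\in[0,p^*]$, it follows that $p+\rho>0$ and that $G_p$ is strictly convex along each of $e_{-1},\dots,e_6$.

At $v_1$ and $v_3$ we have $\partial_xG_p=(p+\rho)(x-y)+py>0$. If the derivative at one of these points along $(1,\sigma)$ vanishes for some $\sigma>0$, then $\partial_yG_p<0$ there, so the derivative strictly decreases with $\sigma$. Hence $a_1>0$, and $a_3=0$ implies $b_3<0$.

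Also $\nabla G_p(v_0)=(0,-1)$ and $\nabla G_p(v_6)=(p,0)$. For $0<p\le p^*$ we therefore obtain

$$a_0=0>b_0,\qquad a_1>0=b_1,\qquad a_2>0,\qquad a_6>0=b_6, \tag{10}$$

$$G_p(v_{-1})>G_p(v_0),\qquad G_p(v_7)>G_p(v_6). \tag{11}$$

Adding a small positive multiple of $\sigma_0x-y$ increases $a_0$ and decreases $b_1$ and $b_6$. By (10), this perturbation makes $v_0,v_1,v_6$ peaks. It remains to find three more.

Suppose first that $a_3>0$ at $p^*$. Then $a_3$ vanishes at some $p_0\in[0,p^*)$, where $b_2<0$ and $b_3<0$. For $p$ slightly greater than $p_0$, both $v_2$ and $v_3$ are peaks of $G_p$. By (11) and the arc principle, there is another peak on the arc from $v_6$ around to $v_0$. After the perturbation there are six.

Suppose instead that $a_3\le0$ at $p^*$, and take $p=p^*$. Then $b_2<a_3\le0$, so $v_2$ is a peak. By (9), $G_p$ strictly decreases in the direction $(-1,p)$. This direction points into $\Omega$ at every point of the arc $v_0,v_1,\dots,v_6$. A minimizer $w$ of $G_p$ over $\Omega$ therefore lies on the rest of the boundary, and

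$$G_p(w)<\min\{G_p(v_0),G_p(v_6)\}. \tag{12}$$

Since $G_p$ increases from $v_6$ to $v_7$ and from $v_0$ to $v_{-1}$, the points $v_6,v_7,w,v_{-1},v_0$ occur in this order.

Apply the perturbation, and then add a still smaller positive multiple of $x^2+y^2$ to obtain strict convexity. The vertices $v_0,v_1,v_2,v_6$ are peaks, and (11) and (12) persist. The arc principle gives a fifth peak between $v_6$ and $w$, and a sixth between $w$ and $v_0$.

(ii): By (i) and induction along a chain of faces, it suffices to gain one peak in passing from a facet to the polytope. Extend the quadratic on the facet to a strictly convex quadratic $g$. Let $\ell$ be the affine function that vanishes on the facet and has range $[0,1]$ on the polytope.

For large $t$, the function $g+t\ell(\ell-1)$ has negative derivative along every edge leaving either of the faces $\ell=0$ and $\ell=1$. It agrees with $g$ on both faces. The old peaks therefore remain, and a maximizer of $g$ on the face $\ell=1$ is a new one.

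(iii): Start with a strictly convex quadratic $g$ whose maximum on $\Omega$ is 0, and let $T$ be the set of vertices where $g=0$. Every point of $T$ is a peak.

If $|T|\le n+1$, there is a convex quadratic $q$ that vanishes on $T$ and is positive at another vertex. When $T$ lies in a hyperplane $\ell=0$, take $q=\ell^2$. Otherwise $T$ is the vertex set of an $n$-simplex. Any further vertex of $\Omega$ then has a negative barycentric coordinate $\ell$, and we take $q=\ell(\ell-1)$.

Replace $g$ by $g+tq$, increasing $t$ from 0 until a new vertex attains the value 0. Repeating this step gives $|T|\ge n+2$. ∎

## 3. CONSEQUENCES FOR TEST PROBLEMS

Suppose that a generator draws its objectives from a class $\mathcal F$, which may depend on $n$ and $N$ but not on the coordinates of the polytope. Let $\nu(\mathcal F,n,N)$ be the largest integer $k$ such that every $n$-dimensional polytope with $N$ vertices admits an $f\in\mathcal F$, concave on $R^n$, with at least $k$ strong local minima. Theorems 1 and 2 give the following.

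**COROLLARY.** *Let $\mathcal F$ be a finite-dimensional space of real-analytic functions on $R^n$, $n\ge2$, that contains the quadratics. Then*

$$n+2\le\nu(\mathcal F,n,N)\le n+4\qquad\text{for } N\ge n+2.$$

*If $n=2$ and $N\ge90$, then $\nu(\mathcal F,2,N)=6$.*

Theorem 1 also shows that the exponents in Kalantari's construction cannot be kept bounded. Suppose that a concave sum of a fixed number of exponentials makes all vertices of the heptagon $\Omega(7,M)$ strong local minima. Then the largest norm of its exponent vectors must tend to infinity with $M$, even if coefficients of both signs are allowed.

For polynomials we can determine the rate of growth. The next result shows that, for fixed $N$, the exponential dependence of $M$ on $d$ in Theorem 1 is necessary.

**THEOREM 3.** *Let $7\le k\le N$ and $M\ge4$. The least degree $d$ of a polynomial that is concave on $R^2$ and has at least $k$ strong local minima on $\Omega(N,M)$ satisfies*

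$$\frac{\ln M}{3\ln(1000N)}<d\le2N\ln M.$$

*Proof.* The lower bound is Theorem 1(i).

For the upper bound, rescale the axes so that the vertices are $(i,M^i)$, $0\le i\le L$. Let $E_m(t)=\sum_{j=0}^mt^j/j!$, and let $D$ be the least even integer with $D\ge2L\ln M$. Then $D\le2N\ln M$. Put

$$\phi(x)=2E_D(x\ln M)/\ln M.$$

The even-degree Taylor polynomials of the exponential are positive on $R$, so $\phi$ is convex. For $0\le t\le L\ln M$,

$$0\le e^t-E_{D-1}(t)\le(t/D)e^t\le e^t/2.$$

Hence $M^i\le\phi'(i)\le2M^i$, and so

$$(M-1)M^{i-1}<\phi'(i)<(M-1)M^i,\qquad 0\le i\le L.$$

The edge from vertex $i$ to vertex $i+1$ has slope $(M-1)M^i$. The slope of the edge joining vertices $0$ and $L$ lies between the least and greatest of these slopes. Thus $\phi(x)-y$ has negative derivative along both edges leaving each vertex. All $N$ vertices are therefore strong local minima of $y-\phi(x)$. ∎

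For fixed $N$, then, obtaining seven minima on these polygons requires the same order of degree as obtaining all $N$.

## 4. CONCLUSION

Kalantari's theorem depends on adapting the class of objectives to the coordinates of the polytope. If a degree bound, a finite list of analytic basis functions, or bounds on the number and exponents of the exponentials are fixed first, then some polytope with any prescribed number of vertices allows at most $n+4$ strong local minima. Quadratics attain this number on every polygon with at least 90 vertices, and on every polytope having such a polygon as a face.

For $n\ge3$ we have not determined whether the number guaranteed on all polytopes with many vertices is $n+2$, $n+3$ or $n+4$. We have not optimized the threshold 90. Finally, Theorem 1 uses concavity on a box containing the polytope, as holds in Kalantari's setting. It makes no claim about functions that are concave only on the polytope itself.

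## REFERENCES

AZAGRA, D., AND C. MUDARRA. 2017. Whitney Extension Theorems for Convex Functions of the Classes $C^1$ and $C^{1,\omega}$. *Proc. London Math. Soc.* **114,** 133–158.

BORWEIN, P., AND T. ERDÉLYI. 1995. *Polynomials and Polynomial Inequalities.* Springer, New York.

JOHN, F. 1948. Extremum Problems with Inequalities as Subsidiary Conditions. In *Studies and Essays Presented to R. Courant on His 60th Birthday*, pp. 187–204. Interscience, New York.

KALANTARI, B. 1985. Construction of Difficult Linearly Constrained Concave Minimization Problems. *Opns. Res.* **33,** 222–227.

KALANTARI, B. 1986. Quadratic Functions with Exponential Number of Local Maxima. *Opns. Res. Lett.* **5,** 47–49.

KALANTARI, B., AND J. B. ROSEN. 1986. Construction of Large-Scale Global Minimum Concave Quadratic Test Problems. *J. Optim. Theory Appl.* **48,** 303–313.

MULANSKY, B., AND M. NEAMTU. 1998. Interpolation and Approximation from Convex Sets. *J. Approx. Theory* **92,** 82–100.

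NASONOV, I., G. PANINA AND D. SIERSMA. 2024. Concurrent Normals Problem for Convex Polytopes and Euclidean Distance Degree. arXiv:2406.01773.

OVSIENKO, V., AND S. TABACHNIKOV. 2001. Projective Geometry of Polygons and Discrete 4-Vertex and 6-Vertex Theorems. *Enseign. Math.* **47,** 3–19.

SUNG, Y. Y., AND J. B. ROSEN. 1982. Global Minimum Test Problem Construction. *Math. Program.* **24,** 353–355.
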